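\documentclass[a4paper,envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Nset}{\mathbb{N}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}{\mathrm{Val}}
\newcommand{\Acc}{\mathit{Acc}}
\newcommand{\Payoff}{\mathit{Payoff}}
\newcommand{\Ex}{\mathit{Ex}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rado}{\mathcal{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\down}{{\downarrow}}

\title{Memoryless Near-Optimal Play for the Maximizer in Monotone
Stochastic Games over $\omega^2$-Well-Quasi-Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Memoryless Play in Monotone Stochastic Games}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study countable turn-based stochastic games that are monotone with respect
to a quasi-order in which smaller vertices favour the maximizing player.
Branching may be infinite. We prove that if the order is an
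$\omega^2$-well-quasi-order, as are the usual orders on counters and words,
then the maximizer has a memoryless deterministic strategy that is
$\varepsilon$-optimal in all vertices at once. This holds for all Rabin
objectives and all non-negative total reward objectives compatible with the
order. In general countable games, already reachability requires infinite
memory. Further, we show that for Rabin objectives the condition on the order
is \emph{necessary}: over every other quasi-order there is a monotone game with
a vertex of value~$1$ in which memoryless strategies guarantee nothing. In
particular, a well-quasi-order is \emph{not} enough.
\end{abstract}

\section{Introduction}

A turn-based stochastic game is played on a countable directed graph. Depending
on the current vertex, the next one is selected by Player~$\Box$, who maximizes
the expected payoff, by Player~$\Diamond$, who minimizes it, or by chance. The
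simplest strategies are \emph{memoryless deterministic (MD)}: they fix one
successor for each vertex of the player. An MD strategy is \emph{uniformly
$\eps$-optimal} if it guarantees the value up to $\eps$ from every vertex.

For Rabin objectives, which include reachability, safety, and parity,
Player~$\Box$ has optimal MD strategies in two classical settings. One allows
infinite graphs but no chance \cite{Kla,Zie}. The other allows chance but only
finite graphs \cite{CAH}.

Little of this survives when infinite graphs and chance are combined.
Br\'azdil, Ku\v{c}era, and Novotn\'y \cite{BKN} proved that countable games
with non-negative total rewards have a value (see \cite{AFPSS} for a recent
determinacy theorem for general unbounded payoffs). They obtained
$\eps$-optimal MD strategies for Player~$\Box$ when the initial vertex is fixed
and Player~$\Diamond$ has finitely many choices in each vertex, and they asked
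whether he needs memory in general. Kiefer, Mayr, Shirmohammadi, and Totzke
\cite{KMSTr} showed that he does: even for reachability, a step counter
together with finite memory can be useless. They also showed that finite
branching does not yield \emph{uniformly} $\eps$-optimal memoryless strategies,
although one bit of memory is then sufficient. B\"uchi objectives require
infinite memory already in finitely-branching games without Player~$\Diamond$
\cite{KMSW}. They can be handled with a step counter and one bit if
Player~$\Diamond$ is finitely branching \cite{KMSTb}.

These lower bounds leave open what happens in the models that led to the
question. Infinite branching was admitted in \cite{BKN} because of games with
counters that can be reloaded to arbitrarily large values \cite{BJK,BCKN}. Such
games are \emph{monotone}: the player who tries to exhaust a counter is never
hurt by smaller counters. Monotonicity with respect to a well-quasi-order (wqo)
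is a standard source of decidability results (see, e.g., \cite{ABO,FG}). For
one counter with additive updates, finitely described $\eps$-optimal strategies
are known for termination and energy-parity objectives \cite{BBEK,DM}. Here we
ask for which orders monotonicity alone makes memory unnecessary.

\textbf{Our contribution:} We consider games whose transitions and objective
are monotone with respect to a quasi-order in which smaller vertices are better
for Player~$\Box$. A quasi-order is an \emph{$\omega^2$-wqo} if its
downward-closed sets are well-quasi-ordered by inclusion. If the order is an
$\omega^2$-wqo, we prove the following, with no restriction on branching and no
lower bound on transition probabilities:
\begin{itemize}
\item For Rabin objectives, Player~$\Box$ has a uniformly $\eps$-optimal MD
  strategy which wins almost surely from all vertices of value~$1$.
\item For total reward objectives, he has a uniformly $\eps$-optimal MD
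  strategy which earns an infinite expected reward from all vertices of
  infinite value.
\end{itemize}
For all other orders, we prove a converse:
\begin{itemize}
\item Over every quasi-order that is not an $\omega^2$-wqo, there is a monotone
  reachability or safety game with a vertex of value~$1$ in which memoryless
  strategies, even randomized ones, guarantee only~$0$. This includes Rado's
  wqo.
\end{itemize}

The main step is to show that the value is a \emph{uniform} limit of monotone
lower bounds, each of which takes finitely many values and is enforced by an MD
strategy. Several ingredients are borrowed. The induction on the Rabin
condition follows Zielonka \cite{Zie}, and fixing a strategy on larger and
larger sets is an idea of Ornstein \cite{Orn}. Our main counterexample adapts
the Big Match \cite{BF} and its variants in \cite{NR,KMSTr}. The relevance of
$\omega^2$-wqos to verification was recognized in \cite{Jan,FG}.

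\section{Preliminaries}

We write $\Nset=\{1,2,\ldots\}$, $\Nset_0=\Nset\cup\{0\}$, and
$x^+=\max(x,0)$. The indicator function of a set $A$ is $\one_A$. Functions are
compared pointwise, $\{c\geq a\}$ abbreviates $\{v\mid c(v)\geq a\}$, and the
\emph{support} of $c$ is $\{c>0\}$.

Let $(X,\leq)$ be a quasi-order. Its downward-closed and upward-closed subsets
are called \emph{downsets} and \emph{upsets}, and $\down S$ is the least
downset containing~$S$. A real function $c$ on $X$ is \emph{antitone} if
$x\leq y$ implies $c(x)\geq c(y)$. We say that $X$ is a \emph{wqo} if every
infinite sequence in $X$ has $x_i\leq x_j$ for some $i<j$, and an
\emph{$\omega^2$-wqo} if its downsets form a wqo under inclusion. Every
$\omega^2$-wqo is a wqo. Examples include $\Nset_0^d$ and words over a finite
alphabet with the subword order \cite{FG}. \emph{Rado's order} $\Rado$ consists
of the pairs $(i,j)\in\Nset^2$ with $i<j$, where
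\[
 (i,j)\leq(k,l)\quad\text{iff}\quad (i=k\text{ and }j\leq l)\ \text{ or }\ j<k.
\]
Rado's theorem \cite{Rado} (see also \cite{Jan}) says that $\Rado$ is a wqo,
and that a wqo is an $\omega^2$-wqo iff it contains no induced copy of~$\Rado$.

\begin{definition}
A \emph{game} $G$ consists of a countable set $V$ of vertices, partitioned into
$V_\Box$, $V_\Diamond$, the \emph{stochastic} vertices $V_\bigcirc$, and the
\emph{terminal} vertices, together with a transition relation $\to$. A vertex
has no successor iff it is terminal. Each stochastic $v$ carries a positive
probability distribution on its successors, and each terminal $v$ carries a
payoff $h(v)\in[0,1]$.
\end{definition}

For a stochastic $v$, let $p(v,c)$ be the mean of a function $c$ under the
distribution of $v$, and let $p(v,A)=p(v,\one_A)$. The \emph{one-step operator}
$L$ is given by
\[
 (Lc)(v)=\begin{cases}
  \sup_{v\to u}c(u)&\text{if }v\in V_\Box,\\
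  \inf_{v\to u}c(u)&\text{if }v\in V_\Diamond,\\
  p(v,c)&\text{if }v\in V_\bigcirc,\\
  h(v)&\text{if $v$ is terminal.}
 \end{cases}
\]

\paragraph{\bfseries Strategies.}
A strategy maps each finite path ending in a vertex of the player to a
distribution on the successors of that vertex. It is \emph{memoryless
randomized (MR)} if it depends only on the last vertex, and MD if it also does
not randomize. Strategies of Players~$\Box$ and~$\Diamond$ are denoted by
$\sigma,\tau$ and by $\pi$, respectively, and $\pi$ is always unrestricted. For
an MD strategy $\sigma$, the operator $L_\sigma$ is defined like $L$, except
that $(L_\sigma c)(v)=c(\sigma(v))$ for $v\in V_\Box$.

A \emph{run} is a maximal path. Its $n$-th vertex is $\xi_n$, where a finite
run is regarded as staying in its last vertex. Expectation under $\sigma,\pi$
from $v$ is written $\Exp_v^{\sigma,\pi}$.

\paragraph{\bfseries Objectives, values.}
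A \emph{Rabin objective} is a finite list of pairs $(A_i,B_i)$ of subsets
of~$V$. A finite run receives the payoff of its last vertex. An infinite run
has payoff~$1$ if, for some $i$, it visits $A_i$ infinitely often and $B_i$
finitely often. Otherwise it has payoff~$0$. The empty list gives
\emph{reachability}, and the single pair $(V,\emptyset)$ gives \emph{safety}.

A \emph{total reward objective}, considered in games without terminal vertices,
is a function $r:V\to[0,\infty)$. The payoff is $\Acc=\sum_{n\geq0}r(\xi_n)$.

In both cases, every vertex has a \emph{value}
\[
 \val(v)\ =\ \sup_\sigma\inf_\pi\Exp_v^{\sigma,\pi}[\Payoff]
        \ =\ \inf_\pi\sup_\sigma\Exp_v^{\sigma,\pi}[\Payoff].
\]
For Rabin objectives this follows from \cite{Mar,MS}, and conditioning on the
first move gives $\val=L\val$. For total rewards it is proved in \cite{BKN},
where $\val$ is identified as the least fixed point of $c\mapsto r+Lc$ on
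$[0,\infty]^V$. By the Knaster--Tarski theorem, $\val\leq c$ then holds for
every $c\geq0$ with $r+Lc\leq c$.

A strategy $\sigma$ is \emph{uniformly $\eps$-optimal} if
$\Exp_v^{\sigma,\pi}[\Payoff]\geq\val(v)-\eps$ for all $v$ and $\pi$. Here
$\infty-\eps=\infty$.

\paragraph{\bfseries Monotone games.}
In the next definition, $u\preceq v$ should be read as ``$u$ is at least as
good for Player~$\Box$ as $v$''.

\begin{definition}
A game with an objective is \emph{monotone} with respect to a quasi-order
$\preceq$ on $V$ if
\begin{itemize}
\item[(M1)] $Lc$ is antitone for every antitone $c:V\to[0,1]$;
\item[(M2)] all $A_i$ are downsets and all $B_i$ are upsets (for a Rabin
  objective), or $r$ is antitone (for a total reward objective).
\end{itemize}
It is \emph{$\omega^2$-monotone} if $\preceq$ can be chosen to be an
$\omega^2$-wqo.
\end{definition}

Let $X$ be a quasi-order. For a finite set $K$ of \emph{control states}, we
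order $K\times X$ by $(k,x)\leq(k',x')$ iff $k=k'$ and $x\leq x'$. A monotone
game is \emph{over $X$} if there are $K$ and $\iota:V\to K\times X$ such that
$\iota(u)\leq\iota(v)$ implies $u\preceq v$. A monotone game over an
$\omega^2$-wqo is $\omega^2$-monotone. Indeed, the downsets of $K\times X$ form
a finite product of wqos, and $\down\iota(D)\subseteq\down\iota(E)$ implies
$D\subseteq E$ for downsets $D,E$ of~$V$.

\begin{example}
Let $V=K\times\Nset_0^d$. Vertices with a zero counter are terminal with
payoff~$1$, and the owner of any other vertex depends on its control state.
Each control state has countably many rules, with a fixed distribution on them
if it is stochastic. A rule selects a new control state and applies an
order-preserving map $\Nset^d\to\Nset_0^d$ to the counters. This allows
increments, decrements, resets, transfers, and reloads by arbitrary amounts.
Suprema, infima, and averages of antitone functions are antitone, so (M1)
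holds. The game is $\omega^2$-monotone for every Rabin condition on the control
states.
\end{example}

\section{Results}

Our first theorem is the positive result.

\begin{theorem}\label{thm:main}
Let $G$ be an $\omega^2$-monotone game and let $\eps>0$.
\begin{itemize}
\item[a)] If the objective is Rabin, then Player~$\Box$ has a uniformly
  $\eps$-optimal MD strategy which yields payoff~$1$ almost surely from every
  vertex of value~$1$.
\item[b)] If the objective is total reward, then Player~$\Box$ has a uniformly
  $\eps$-optimal MD strategy, and the finite values are bounded.
\end{itemize}
\end{theorem}

The error $\eps$ cannot be removed. Suppose that Player~$\Box$ wants a counter
to reach zero, and that in each step he either stops with payoff $1/2$ or lets
the counter move up or down with probabilities $2/3$ and $1/3$. The value at
counter $n$ is $1/2+2^{-n-1}$, and for $n\geq1$ it is not attained
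(cf.~\cite{Bro}).

The theorem has no analogue for Player~$\Diamond$, as we note after
Lemma~\ref{lem:bad}. It also fails for concurrent games: the Big Match on the
integers has a monotone one-step operator, but no uniformly $\eps$-optimal MR
strategies for small~$\eps$ (see \cite{NR} and \cite[Theorem~4]{KMSTr}).

Our second theorem says that the class of orders cannot be enlarged.

\begin{theorem}\label{thm:char}
For every quasi-order $X$, the following are equivalent.
\begin{itemize}
\item[a)] $X$ is an $\omega^2$-wqo.
\item[b)] In every monotone Rabin game over $X$, Player~$\Box$ has a uniformly
  $\eps$-optimal MD strategy for every $\eps>0$.
\item[c)] In every monotone reachability or safety game over $X$, each vertex
  $v$ of value~$1$ admits an MR strategy $\sigma$ with
  $\inf_\pi\Exp_v^{\sigma,\pi}[\Payoff]>0$.
\end{itemize}
\end{theorem}

We begin with Theorem~\ref{thm:main}~(a). Call a Rabin objective \emph{flat} if
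each $A_i$ and each $B_i$ is both a downset and an upset. The following
reduction is given in Appendix~\ref{app:flat}.

\begin{lemma}\label{lem:flat}
It suffices to prove Theorem~\ref{thm:main}~(a) for flat objectives.
\end{lemma}

Until Theorem~\ref{thm:main}~(a) is established, $G$ denotes an
$\omega^2$-monotone game with a flat Rabin objective. We exploit the order
through a simple observation.

\begin{lemma}\label{lem:gap}
Let $Y$ be a wqo, let $\phi:Y\to[0,1]$ be antitone, and let $t\in(0,1]$. There
is $\gamma\in(0,t]$, called a \emph{gap of $\phi$ at $t$}, such that
$\phi(y)>t-\gamma$ implies $\phi(y)\geq t$.
\end{lemma}
\begin{proof}
Otherwise there is a sequence with $\phi(y_1)<\phi(y_2)<\cdots<t$, and no $i<j$
satisfy $y_i\leq y_j$. \qed
\end{proof}

For a downset $F$, the function $v\mapsto p(v,F)$ is antitone on $V_\bigcirc$
by (M1). Let $\kappa(F)>0$ be a gap of this function at~$1$. Then
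\begin{equation}\label{eq:kappa}
 p(v,V\setminus F)=0\quad\text{or}\quad p(v,V\setminus F)\geq\kappa(F)
 \qquad\text{for every }v\in V_\bigcirc.
\end{equation}

An MD strategy $\sigma$ is \emph{sound on} $Y\subseteq V$ if, for all initial
vertices and all $\pi$, almost every infinite run that eventually stays in $Y$
has payoff~$1$. By conditioning on finite prefixes, it is enough to check this
for runs that stay in $Y$ from the start. Hence soundness on $Y$ depends only
on the game and the strategy at the vertices of~$Y$. It also passes to subsets
of~$Y$.

\begin{definition}
A \emph{certificate} is an antitone function $c:V\to[0,1]$ with finite range
for which there is an MD strategy $\sigma$, called a \emph{witness}, such that
$c\leq L_\sigma c$ and $\sigma$ is sound on $\{c=a\}$ for every $a>0$.
\end{definition}

The zero function is a certificate. If $c$ is a certificate and $a\in[0,1]$,
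then so are $ac$ and $(c-a)^+$, the latter by Jensen's inequality. Every MD
strategy that agrees with a witness on the support of $c$ is again a witness.

\begin{lemma}\label{lem:cert}
A witness $\sigma$ of a certificate $c$ is sound on $\{c>0\}$, and
$\Exp_v^{\sigma,\pi}[\Payoff]\geq c(v)$ for all $v$ and $\pi$.
\end{lemma}
\begin{proof}
The process $c(\xi_n)$ is a submartingale with finitely many values, so it is
almost surely eventually constant. Almost every infinite run with a positive
limit has payoff~$1$. On finite runs the limit is at most the payoff, since
$c\leq h$ in terminal vertices. \qed
\end{proof}

Switching between two good strategies can be harmful if it happens infinitely
often. Because certificates have finite range, this almost surely does not
happen when they are combined.

\begin{lemma}\label{lem:patch}
Let $c$ be a certificate, let $f:V\to[0,1]$ be antitone with finite range, and
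put $R=\{f>c\}$. Let $\tau$ be an MD strategy such that
$f\leq L_\tau\max(c,f)$ on $R$ and $\tau$ is sound on each set $R\cap\{f=a\}$.
Then $\max(c,f)$ is a certificate, with a witness that agrees with $\tau$
on~$R$.
\end{lemma}
\begin{proof}
Assume $R\neq\emptyset$ and put $e=\max(c,f)$. Let $\sigma$ follow $\tau$ on
$R$ and a witness of $c$ elsewhere. Then $e\leq L_\sigma e$. We have
$e\geq c+\mu\one_R$, where $\mu=\min_R(f-c)>0$. In a step taken outside $R$,
the conditional expected increase of $e$ is therefore at least $\mu$ times the
probability of entering $R$. So the expected number of entries into $R$ is at
most $1/\mu$. Almost every run that eventually stays in $\{e=a\}$ thus
eventually stays in $R\cap\{f=a\}$ or in $\{c=a\}\setminus R$. For $a>0$, the
strategy $\sigma$ is sound on both sets. \qed
\end{proof}

\begin{corollary}\label{cor:closure}
The maximum of two certificates is a certificate. For every certificate $c$ and
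$a\in[0,1]$, some certificate is at least $a$ on $\{Lc\geq a\}$.
\end{corollary}
\begin{proof}
The first claim is immediate from Lemma~\ref{lem:patch}. For the second, take
$f=a\one_{\{Lc\geq a\}}$, so that $R=\{c<a\leq Lc\}$. Assume $R\neq\emptyset$,
and let $a'$ be the largest value of $c$ below~$a$. Let $\tau$ choose
successors maximizing $c$. Then $L_\tau c\geq a$ on $R$, and each step from $R$
enters $\{c\geq a\}$ with probability at least $a-a'$. Almost no infinite run
stays in $R$, so Lemma~\ref{lem:patch} applies. \qed
\end{proof}

The next lemma reduces uniform approximation by certificates to a qualitative
problem on a single level. Given $g:V\to[0,1]$, put $D_t=\{g\geq t\}$. Let
$\Ex(t,\rho)$ consist of the terminal vertices of $D_t$ and the stochastic
vertices $v\in D_t$ with $p(v,(g-t)^+)\geq\rho$.

\begin{lemma}\label{lem:level}
Let $g:V\to[0,1]$ be antitone with $g\leq Lg$. Suppose that for each
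$t\in(0,1]$ there is $\rho>0$ such that every downset $H$ with
$\Ex(t,\rho)\subseteq H\subseteq D_t$ admits an MD strategy $\tau$ satisfying
\begin{itemize}
\item[$(*)$] $\tau$ is sound on $D_t\setminus H$, and every transition from
  $D_t\setminus H$ that is consistent with $\tau$ ends in $D_t$.
\end{itemize}
Then for every $\eps>0$ there is a certificate $c\geq g-\eps$.
\end{lemma}

This is proved in Appendix~\ref{app:level}. Its first application, proved in
Appendix~\ref{app:uniform}, is the core of the argument. It is the only place
where a wqo would not be enough.

\begin{lemma}\label{lem:uniform}
Let $g$ be the pointwise supremum of all certificates. For every $\eps>0$ there
is a certificate $c\geq g-\eps$.
\end{lemma}

We can now show that certificates reach the value.

\begin{proposition}\label{prop:main}
For every $\eps>0$ there is a certificate $c\geq\val-\eps$. In particular,
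$\val$ is antitone.
\end{proposition}
\begin{proof}
The second claim follows from the first, since all certificates are below
$\val$. The \emph{colour} of a vertex records which of the sets $A_i,B_i$
contain it. By flatness, comparable vertices have the same colour. Let $V_j$ be
the set of vertices of colour $j$, and let $C$ be the set of colours of
non-terminal vertices. We use induction on $|C|$. If $C=\emptyset$, it is
enough to round $h$ down to multiples of $\eps$.

For $j\in C$ and an antitone $x:V\to[0,1]$, let $G_j(x)$ be the game in which
every $v\in V_j$ is made terminal with payoff $(Lx)(v)$. Its one-step operator
sends $c$ to the function equal to $Lx$ on $V_j$ and to $Lc$ elsewhere. So
$G_j(x)$ is $\omega^2$-monotone, and the induction hypothesis applies to it.
Denote its value by $\Phi_j(x)$. The map $\Phi_j$ sends antitone functions to
antitone functions, preserves the pointwise order, and is non-expansive in the
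supremum norm.

\smallskip\noindent
\emph{Case 1: runs that see all colours of $C$ infinitely often have
payoff~$0$.} Let $g$ be the supremum of all certificates of $G$. By
Lemma~\ref{lem:uniform}, it suffices to prove $\val\leq g$.

We first show $\Phi_j(g)\leq g$ for all $j\in C$. Let $c$ be a certificate of
$G$ and $f$ a certificate of $G_j(c)$. Then $f\leq Lc$ on $V_j$. Applying
Corollary~\ref{cor:closure} to the finitely many values of $f$, we get a
certificate $c'$ of $G$ with $c'\geq f$ on $V_j$. The two games agree on
$\{f>c'\}$, so $\max(c',f)$ is a certificate of $G$ by Lemma~\ref{lem:patch}.
Thus $f\leq g$, and the induction hypothesis gives $\Phi_j(c)\leq g$. By
Lemma~\ref{lem:uniform} we may let $c$ tend to $g$ uniformly, which yields
$\Phi_j(g)\leq g$.

Let $j_1,j_2,\ldots$ cycle through $C$. Player~$\Diamond$ plays in rounds. In
round $k$, she follows a strategy that is $\eps2^{-k}$-optimal in $G_{j_k}(g)$
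from the first vertex of the round, until a vertex $w$ of colour $j_k$ is
visited. If $w$ is not terminal in $G$, one more step is taken and round $k+1$
starts. If this step is hers, she picks a successor $u$ with
$g(u)\leq(Lg)(w)+\eps2^{-k}$.

Let $Z_k$ be the value of $g$ in the first vertex of round $k$ if this round
starts, and the payoff of the run otherwise. Since $\Phi_{j_k}(g)\leq g$, we
have $\Exp[Z_{k+1}]\leq\Exp[Z_k]+2\eps2^{-k}$ against every $\sigma$. If all
rounds start, the payoff is~$0$. Hence $\Payoff\leq\liminf_kZ_k$ on every run,
and Fatou's lemma gives $\val\leq g+2\eps$ for every $\eps>0$.

\smallskip\noindent
\emph{Case 2: runs that see all colours of $C$ infinitely often have
payoff~$1$.} Then for some $i$, the set $B_i$ contains no non-terminal vertex
and $A_i\supseteq V_j$ for some $j\in C$. Every infinite run that visits $V_j$
infinitely often has payoff~$1$.

Let $x(v)=\sup_{u\succeq v}\val(u)$ be the least antitone function above
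$\val$. We have $\val=L\val\leq Lx$. Player~$\Diamond$ can play almost
optimally in $G_j(x)$ until $V_j$ is visited, and almost optimally in $G$
afterwards. Therefore $\val\leq\Phi_j(x)$. As $\Phi_j(x)$ is antitone, we get
$x\leq\Phi_j(x)$. By the Knaster--Tarski theorem, there is an antitone
$g\geq x$ with $g=\Phi_j(g)$. Being the value of $G_j(g)$, it satisfies $g=Lg$.
Since $g\geq\val$, it remains to verify the hypothesis of
Lemma~\ref{lem:level} for~$g$.

Fix $t$, and put $D=D_t$. Let $\gamma$ be a gap of $g$ at $t$, let
$\rho=\gamma\kappa(D)$, and let $H$ be a downset with
$\Ex(t,\rho)\subseteq H\subseteq D$. A stochastic $v\in D$ with a successor
outside $D$ satisfies, by \eqref{eq:kappa},
\[
 t\ \leq\ p(v,g)\ \leq\ t+p(v,(g-t)^+)-\gamma\kappa(D),
\]
so it belongs to $H$. Vertices of $D\cap V_\Diamond$ have all successors in
$D$. Vertices of $D\cap V_\Box$ have a successor in $\{g>t-\gamma\}=D$.

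Define $G'$ by making $V\setminus D$ terminal with payoff~$0$ and
$H\cup(D\cap V_j)$ terminal with payoff~$1$. Its one-step operator is
$c\mapsto\min(\one_D,\max(\one_H,\one_{V_j},Lc))$, so the induction hypothesis
applies. Let $\val'$ be its value. In $G_j(g)$, Player~$\Diamond$ can follow an
almost optimal strategy of $G'$ and, if the run of $G'$ ends outside $D$,
continue almost optimally in $G_j(g)$. This shows $g\leq\val'+t-\gamma$, and
hence $\val'\geq\gamma$ on~$D$.

Consequently, $G'$ has a certificate with support exactly $D$. Its witness
$\tau$ chooses successors in $D$ and is sound on $D\setminus(H\cup V_j)$ by
Lemma~\ref{lem:cert}. Extend $\tau$ to $D\cap V_j\cap V_\Box$ by arbitrary
successors in $D$. An infinite run staying in $D\setminus H$ either visits
$V_j$ infinitely often or eventually stays in $D\setminus(H\cup V_j)$. So
$\tau$ satisfies $(*)$. \qed
\end{proof}

To finish Theorem~\ref{thm:main}~(a), let $\gamma$ be a gap of $\val$ at~$1$,
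and assume without loss of generality that $\eps<\gamma$. Let $\sigma$ be a
witness of a certificate $c\geq\val-\eps$. It is uniformly $\eps$-optimal by
Lemma~\ref{lem:cert}. Since $\val=L\val$, neither chance nor Player~$\Diamond$
can leave $W=\{\val=1\}$. For $v\in W\cap V_\Box$ we have
$\val(\sigma(v))\geq c(\sigma(v))\geq c(v)>1-\gamma$, so $\sigma$ does not
leave $W$ either. Terminal vertices in $W$ have payoff~$1$, and $\sigma$ is
sound on $W\subseteq\{c>0\}$. This proves part~(a). Part~(b) is derived from it
in Appendix~\ref{app:reward}.

\begin{corollary}
Let $G$ satisfy (M1) for an $\omega^2$-wqo, and label its vertices by a finite
alphabet so that comparable vertices have equal labels. Let an infinite run
have payoff~$1$ if a given deterministic Rabin automaton accepts its labels,
and payoff~$0$ otherwise. Then for every $\eps>0$, Player~$\Box$ has a
deterministic uniformly $\eps$-optimal strategy whose only memory is the state
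of the automaton.
\end{corollary}
\begin{proof}
Comparable vertices update the automaton in the same way. Hence the product of
$G$ with the automaton is a monotone Rabin game over $(V,\preceq)$. \qed
\end{proof}

We turn to Theorem~\ref{thm:char}. The implication from (a) to (b) is
Theorem~\ref{thm:main}, and (b) clearly implies (c). If $X$ is not an
$\omega^2$-wqo, then by Rado's theorem it is not a wqo or it contains $\Rado$.
The next two lemmas refute (c) in these cases. The first uses a standard
example.

\begin{lemma}\label{lem:bad}
If $X$ is not a wqo, there is a monotone safety game over $X$ with a vertex of
value~$1$ from which every MR strategy yields expected payoff~$0$.
\end{lemma}
\begin{proof}
A vertex $v\in V_\Box$ has stochastic successors $u_1,u_2,\ldots$ From $u_i$
the game moves to a terminal vertex $w$ of payoff~$0$ with probability
$2^{-i}$, and otherwise back to $v$. Choosing $u_n,u_{n+1},\ldots$ for large
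$n$ shows $\val(v)=1$, whereas every MR strategy reaches $w$ almost surely. The
game is monotone for the order given by $v\preceq w$ and $u_j\preceq u_i$ for
$j\geq i$. Take $x_1,x_2,\ldots$ in $X$ with $x_i\not\leq x_j$ whenever $i<j$.
Map each $u_i$ to $x_i$ in one control state, and give $v$ and $w$ control
states of their own. \qed
\end{proof}

Exchanging the players, complementing the payoff, and reversing the order turns
this example into an $\omega^2$-monotone reachability game in which
Player~$\Diamond$ needs memory.

\begin{lemma}\label{lem:rado}
There is a monotone reachability game over $\Rado$ in which all vertices have
value~$1$, and which has a vertex $z_\infty$ such that
$\inf_\pi\Exp_{z_\infty}^{\sigma,\pi}[\Payoff]=0$ for every MR strategy
$\sigma$.
\end{lemma}
\begin{proof}
For $i,N\in\Nset$, put
\[
 q_i^N=\tfrac18\min\bigl(1/i,\ \max(2^{-i},2^{i-N})\bigr),\qquad
 Q_i=\{q_i^N\mid N\in\Nset\}.
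\]
Each $Q_i$ is a finite set of positive numbers with maximum $1/(8i)$. Moreover,
\begin{equation}\label{eq:ramp}
 q_{i+1}^N\leq2q_i^N,\qquad \sum_{i\leq N}q_i^N\leq\frac12,\qquad
 q_i^N=\frac1{8i}\ \text{ for }i\geq N.
\end{equation}
The game has the following vertices, where $1\leq i<j$ and $q\in Q_i$.
\begin{itemize}
\item $z_0$ is terminal with payoff~$1$.
\item $z_n\in V_\Diamond$, for $n\in\Nset\cup\{\infty\}$, has the successors
  $a_{i,j}$ with $i\leq n$.
\item $a_{i,j}\in V_\Box$ has the successors $b_{i,j,q}$.
\item $b_{i,j,q}\in V_\Diamond$ has the successors $u_{i,j,q}$ and $d_{i,j,q}$.
\item $u_{i,j,q}\in V_\bigcirc$ moves to $z_0$ with probability $q$, and
  otherwise to $z_{i+1}$.
\item $d_{i,j,q}\in V_\bigcirc$ \emph{jumps} to $z_j$ with probability $q$, and
  otherwise moves to $z_{i-1}$.
\end{itemize}
The first index of a vertex is called its \emph{level}.

\smallskip\noindent\emph{The order.}
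Only vertices named by the same letter are compared. The $z_n$ are ordered by
$n$, and the $a_{i,j}$ by Rado's order. For the letters $b,u,d$, put
$(i,j,q)\preceq(k,l,q')$ iff
\[
 \bigl((i,q)=(k,q')\text{ and }j\leq l\bigr)\quad\text{or}\quad
 \bigl(j<k\text{ and }q\geq q'\bigr).
\]
We check (M1). It holds for the $z_n$ because their successor sets grow with
$n$, and it is immediate for the letter $b$. If $a_{i,j}\preceq a_{k,l}$, then
each $b_{k,l,q'}$ lies above $b_{i,j,q'}$ (if $i=k$) or above $b_{i,j,1/(8i)}$
(if $j<k$). For the letter $u$, use $i\leq k$ and $q\geq q'$. For the letter
$d$, either only the jump targets $z_j\preceq z_l$ differ, or both successors
of the smaller vertex lie below both successors of the larger one.

To see that the game is over $\Rado$, use the letters as control states, with
an extra one for $z_\infty$. Map $z_n$ to $(1,n+2)$ for finite $n$, and
$a_{i,j}$ to $(i,j)$. Number the pairs $(i,q)$ injectively by
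$\alpha(i,q)\in\Nset$. For a fixed $(i,j,q)$, all but finitely many pairs
$(k,q')$ satisfy $j<k$ and $q\geq q'$. Choose $\beta(i,j,q)$, strictly
increasing in $j$, larger than $\alpha(i,q)$ and than the numbers of all
exceptional pairs. Map the triple $(i,j,q)$ to $(\alpha(i,q),\beta(i,j,q))$. An
inequality between two images then implies the same inequality between the
triples.

\smallskip\noindent\emph{The value.}
Player~$\Box$ plays in rounds. A round starts in some $z_N$ with $N\in\Nset$
and ends with a jump or in $z_0$. During the round he selects $q_i^N$ at
level~$i$. Let $U$ and $D$ be the sums of the indices $q$ over all visits of
the round to $u$-vertices and $d$-vertices, respectively. Then $\Exp[D]$ is the
probability of a jump, and $\Exp[U]$ is at most the probability $w$ of reaching
$z_0$ in the round.

An infinite round either visits some level infinitely often or moves up from
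every level $i\geq N$. In both cases $U+D=\infty$, so the round ends almost
surely. Now consider the potential $\sum_{k\leq i}q_k^N$ of the current level
$i$. By \eqref{eq:ramp}, it starts at most at $1/2$, and a step up with index
$q$ increases it by at most $2q$. At a $d$-vertex with index $q$ it is at least
$q$, and the step down decreases it by $q$. No other move within the round
increases it. Hence $D\leq1/2+2U$, which gives $1-w\leq1/2+2w$. Thus each round
is won with probability at least $1/6$, and $z_0$ is reached almost surely from
every vertex.

\smallskip\noindent\emph{Memoryless strategies.}
Fix an MR strategy and $\eps>0$. Let $\mu(i,j)$ be the mean of the index $q$
selected in $a_{i,j}$, and put $\mu_i=\liminf_j\mu(i,j)>0$. As in \cite{BF,NR},
there are two cases.

If $\sum_i\mu_i<\infty$, Player~$\Diamond$ starts at a level $n$ with
$2\sum_{i\geq n}\mu_i\leq\eps$. At level $i$ she picks $a_{i,j}$ with
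$\mu(i,j)\leq2\mu_i$, and she always chooses the $u$-vertex. Then $z_0$ is
reached with probability at most $\eps$.

If $\sum_i\mu_i=\infty$, choose $n_k$ with
$\prod_{i\leq n_k}(1-\mu_i/2)\leq\eps2^{-k}$. Player~$\Diamond$ always chooses
the $d$-vertex, so a run consists of descents separated by jumps. She starts
the $k$-th descent at level $n_k$. At each level $i$ of this descent she picks
$a_{i,j}$ with $\mu(i,j)\geq\mu_i/2$ and $j\geq n_{k+1}$. The last condition
lets her start the next descent at level $n_{k+1}$. The $k$-th descent reaches
$z_0$ with probability at most $\eps2^{-k}$, so the total is at most $\eps$.
\qed
\end{proof}

\section{Conclusions}

In monotone stochastic Rabin games, the player who prefers small vertices can
always play uniformly $\eps$-optimally without memory exactly when the
underlying order is an $\omega^2$-wqo. The same condition suffices for monotone
total reward objectives. Our proof is not effective, and it gives no algorithm
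for computing the strategies. We do not know whether an arbitrary wqo suffices
for total rewards, or for reachability in finitely-branching games.

\newpage
\appendix
\begin{center}{\huge\bfseries Technical Appendix}\end{center}

\section{Proof of Lemma~\ref{lem:flat}}\label{app:flat}

We let the players announce the visits that help them. List the sets $A_i,B_i$
as $S_1,\ldots,S_n$. For each $v\in V$, the new game $\tilde G$ has vertices
$(v,1),\ldots,(v,n+1)$ and \emph{flags} $[v,1],\ldots,[v,n]$.

For $m\leq n$, the vertex $(v,m)$ belongs to Player~$\Box$ if $S_m$ is one of
the $A_i$, and to Player~$\Diamond$ if it is one of the $B_i$. It has the
successor $(v,m+1)$, and also the successor $[v,m]$ if $v\in S_m$. The only
successor of $[v,m]$ is $(v,m+1)$. The vertex $(v,n+1)$ behaves like $v$, with
each successor $u$ replaced by $(u,1)$. In the objective, $S_m$ is replaced by
the set of all flags $[v,m]$.

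Order each of the $2n+1$ copies of $V$ by $\preceq$, and leave different copies
incomparable. The new objective is flat. Condition (M1) holds because
Player~$\Box$ has his extra options on downsets, and Player~$\Diamond$ has hers
on upsets. So $\tilde G$ is $\omega^2$-monotone.

If Player~$\Box$ copies a strategy of $G$ and visits all flags available to
him, then the payoff of each run is at least that of its projection to $G$.
Hence the value of $(v,1)$ is at least $\val(v)$.

Conversely, an MD strategy $\tilde\sigma$ of $\tilde G$ defines an MD strategy
$\sigma$ of $G$ through its choices in the vertices $(v,n+1)$. Given $\pi$, let
Player~$\Diamond$ copy $\pi$ in $\tilde G$ and visit all flags available to
her. The projected run is distributed according to $\sigma,\pi$, and its payoff
is at least that of the run in $\tilde G$. So $\sigma$ guarantees in $v$ at
least what $\tilde\sigma$ guarantees in $(v,1)$. \qed

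\section{Proof of Lemma~\ref{lem:level}}\label{app:level}

For a downset $E$, define
\[
 \Gamma(E)\ =\ \sup\Bigl\{\min_{v\in E}c(v)\Bigm| c\text{ is a certificate}\Bigr\}.
\]
Here and below, minima and infima over the empty set equal~$1$. The function
$\Gamma$ is antitone with respect to inclusion.

The map $s\mapsto\Gamma(D_s)$ is non-decreasing on $[0,1]$. It is
left-continuous, since by Lemma~\ref{lem:gap} we have $D_{s'}=D_s$ for all
$s'<s$ close enough to~$s$. Hence $\phi(s)=s-\Gamma(D_s)$ is upper
semicontinuous, and it attains a maximum $\Delta(s_0)$ on every interval
$[s_0,1]$.

For all $s_0\in[0,1]$ and $\delta>0$, there is a certificate $c$ with
\begin{equation}\label{eq:grid}
 c\ \geq\ g-\Delta(s_0)-\delta\qquad\text{on }D_{s_0}.
\end{equation}
Indeed, for each of the finitely many points $s=s_0+k\delta/2\leq1$ with
$k\in\Nset_0$, take a certificate that is at least $s-\Delta(s_0)-\delta/2$ on
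$D_s$, and form their maximum. It therefore suffices to prove that
$\Delta=\Delta(0)$ is not positive.

Suppose $\Delta>0$. Let $t$ be the \emph{largest} point with $\phi(t)=\Delta$.
Then $t>0$. Put $b=\Gamma(D_t)=t-\Delta$, and let $\rho$ be given by the
hypothesis for~$t$. If $t+\rho/2\leq1$, put $\eta=\Delta-\Delta(t+\rho/2)$,
which is positive by the choice of $t$. Otherwise $D_{t+\rho/2}$ is empty, and
we put $\eta=1$. Let $\delta=\eta\rho/4$. By \eqref{eq:grid} and closure under
maxima, there is a certificate
\[
 c\ \geq\ g-\Delta-\delta+\eta\one_{D_{t+\rho/2}}.
\]

Since $(g-t)^+\leq\rho/2+\one_{D_{t+\rho/2}}$, each stochastic
$v\in\Ex(t,\rho)$ has $p(v,D_{t+\rho/2})\geq\rho/2$. Using $Lg\geq g$, we
obtain
\[
 (Lc)(v)\ \geq\ t-\Delta-\delta+\eta\rho/2\ =\ b+\delta.
\]
Each terminal $v\in\Ex(t,\rho)$ has $(Lc)(v)=(Lg)(v)\geq t$. Put
$b'=\min(b+\delta,t)>b$. By Corollary~\ref{cor:closure}, some certificate $c_0$
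is at least $b'$ on $\Ex(t,\rho)$.

The hypothesis now provides a strategy $\tau$ satisfying $(*)$ for
$H=D_t\cap\{c_0\geq b'\}$. For $f=b'\one_{D_t}$, the set $\{f>c_0\}$ equals
$D_t\setminus H$ and contains no terminal vertex. By $(*)$ and
Lemma~\ref{lem:patch}, $\max(c_0,f)$ is a certificate. Thus
$\Gamma(D_t)\geq b'>b$, a contradiction. \qed

\section{Proof of Lemma~\ref{lem:uniform}}\label{app:uniform}

We first show how to continue with a second certificate when a run leaves the
support of a first one.

\begin{lemma}\label{lem:concat}
Let $e$ be a certificate with witness $\tau$ and support $F$, where all
terminal vertices in $F$ have payoff~$1$. Let $a\geq0$ and $\beta>0$ satisfy
$a+\beta\leq1$, let $0<\theta<\min_Fe$, and put
\[
 f\ =\ \one_F\cdot\bigl(a+\beta(e-\theta)\bigr).
\]
Let $c$ be a certificate with $p(v,(a-c)^+)\leq\beta\theta\kappa(F)$ for all
stochastic $v\in F$. Then $\max(c,f)$ is a certificate, with a witness that
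agrees with $\tau$ on $\{f>c\}$.
\end{lemma}
\begin{proof}
The function $f$ is antitone with finite range, and its positive level sets are
those of $e$. By Lemma~\ref{lem:patch}, it suffices to show
$f\leq L_\tau\max(c,f)$ on $F$. In terminal vertices this is trivial. In
vertices of the players, and in stochastic vertices with all successors in $F$,
it follows from $e\leq L_\tau e$. For the remaining vertices $v\in F$, use the
pointwise inequality
\[
 \max(c,f)\ \geq\ a+\beta(e-\theta)+\beta\theta\one_{V\setminus F}-(a-c)^+ .
\]
By \eqref{eq:kappa}, it gives
$p(v,\max(c,f))\geq f(v)+\beta\theta\kappa(F)-p(v,(a-c)^+)\geq f(v)$. \qed
\end{proof}

Let $g$ be the supremum of all certificates. It is antitone, and $g\leq Lg$
because $c\leq Lc\leq Lg$ for every certificate $c$. We verify the hypothesis
of Lemma~\ref{lem:level}. Fix $t\in(0,1]$ and put $D=D_t$. We may assume
$D\neq\emptyset$.

Since the downsets form a wqo, the function $\Gamma$ of
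Appendix~\ref{app:level} has a gap $\gamma$ at $t$. Let $\I$ be the family of
downsets $E$ with $\Gamma(E)\geq t$. It has three properties:
\begin{itemize}
\item it is closed under finite unions, by Corollary~\ref{cor:closure};
\item its members are subsets of $D$, and it contains $\down v$ for every
  $v\in D$, since $\Gamma(\down v)=g(v)$;
\item it contains $\{c>t-\gamma\}$ for every certificate $c$, by the choice of
  $\gamma$.
\end{itemize}
For a downset $F$, put
\[
 \ell(F)\ =\ \sup_{E\in\I}\ \inf_{v\in F\cap V_\bigcirc}p(v,E).
\]
This is another antitone function on downsets. Let $\gamma'$ be a gap of $\ell$
at~$1$, and set $\rho=\gamma\gamma'/3$. Fix a downset $H$ with
$\Ex(t,\rho)\subseteq H\subseteq D$. We construct $\tau$ in three steps.

\medskip\noindent
\emph{Step 1. For all $E\in\I$ and $\delta>0$, there is $E'\in\I$ such that
$p(v,E')\geq1-\delta$ for every stochastic $v\in E\setminus H$.}

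Let $S=(E\setminus H)\cap V_\bigcirc$. Take a certificate $c$ with
$c\geq t-\rho$ on $E$, and put $E_1=\{c>t-\gamma\}\in\I$. Since $c\leq g$, we
have $c\leq t+(g-t)^+-\gamma\one_{V\setminus E_1}$. Each $v\in S$ lies in
$D\setminus\Ex(t,\rho)$, so
\[
 t-\rho\ \leq\ p(v,c)\ \leq\ t+\rho-\gamma\,p(v,V\setminus E_1).
\]
Hence $p(v,E_1)\geq1-2\gamma'/3$ on $S$. By (M1), the same bound holds in all
stochastic vertices of $\down S$. Thus $\ell(\down S)>1-\gamma'$, and therefore
$\ell(\down S)=1$. This proves Step~1.

\medskip
Let $G[H]$ be obtained by making all vertices of $H$ terminal with payoff~$1$.
Its one-step operator is $c\mapsto\max(\one_H,Lc)$, so it is
$\omega^2$-monotone. Every certificate of $G$ is a certificate of $G[H]$. Call
a certificate of $G[H]$ \emph{local} if its support is contained in $H\cup E$
for some $E\in\I$. All terminal vertices in $D$ belong to $H$, so
Lemma~\ref{lem:concat} applies in $G[H]$ to local certificates $e$ and $c$. Its
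result is again local.

\medskip\noindent
\emph{Step 2. For all $E\in\I$ and $\delta>0$, some local certificate is at
least $1-\delta$ on~$E$.}

We must show that the number
\[
 m\ =\ \inf_{E\in\I}\ \sup_{e\text{ local}}\ \min_{v\in E}e(v)
\]
equals $1$. For each certificate $c$ of $G$, the certificate $(c-(t-\gamma))^+$
is local. Hence $m\geq\gamma>0$. Suppose $m<1$, and put $\beta=1-m$ and
$a=m-\beta m/8$.

Let $E_0\in\I$ be arbitrary. Take a local $e$ with $e\geq m/2$ on $E_0$, and
let $F\subseteq H\cup E$ be its support, where $E\in\I$. Choose
$0<\theta<\min(m/4,\min_Fe)$. Apply Step~1 to $E$ and
$\delta=\beta\theta\kappa(F)$ to get $E'$. Since $a<m$, some local $c$ is at
least $a$ on $E'$. Every vertex $v\in F$ that is stochastic in $G[H]$ lies in
$E\setminus H$, so $p(v,(a-c)^+)\leq p(v,V\setminus E')\leq\delta$.

By Lemma~\ref{lem:concat}, some local certificate is at least
$a+\beta m/4=m+\beta m/8$ on $E_0$. This bound does not depend on $E_0$, which
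contradicts the definition of~$m$.

\medskip\noindent
\emph{Step 3. There is an MD strategy $\tau$ satisfying $(*)$.}

Enumerate $D$ as $v_1,v_2,\ldots$, possibly with repetitions. Starting from
$e_0=0$, we construct local certificates $e_n$ with witnesses $\tau_n$.

Let $F\subseteq H\cup E$ be the support of $e_{n-1}$, where $E\in\I$. Put
$\beta=2^{-n}$ and $a=1-\beta$, choose $0<\theta<\min_Fe_{n-1}$, and let
$\delta=\beta\theta\kappa(F)\leq\beta$. By Step~2, some local $e'$ is at least
$1-\delta$ on $E\cup\down\{v_1,\ldots,v_n\}$. Put $c=ae'$. For every $v\in F$
that is stochastic in $G[H]$,
\[
 p(v,(a-c)^+)\ =\ a\,(1-p(v,e'))\ \leq\ 1-e'(v)\ \leq\ \delta.
\]
Let $e_n=\max(c,f)$ and $\tau_n$ be given by Lemma~\ref{lem:concat} for
$e=e_{n-1}$. On $F$ we have $f>a\geq c$. Hence the support of $e_n$ contains
$F$, and $\tau_n$ agrees with $\tau_{n-1}$ on $F$. Moreover,
$e_n(v_i)\geq(1-2^{-n})^2$ for all $i\leq n$.

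The supports increase to $D$, so there is one MD strategy $\tau$ that agrees
with each $\tau_n$ on the support of $e_n$. It is a witness of every $e_n$. By
Lemma~\ref{lem:cert}, it yields expected payoff~$1$ in $G[H]$ from every vertex
of $D$. In particular, it is sound on $D\setminus H$.

Moves of $\tau$ and of Player~$\Diamond$ from $D\setminus H$ do not decrease
any $e_n$, so they end in $D$. For a stochastic $v\in D\setminus H$, Step~1
with $E=\down v$ gives $p(v,D)=1$. Thus $(*)$ holds, and
Lemma~\ref{lem:uniform} follows from Lemma~\ref{lem:level}. \qed

\section{Proof of Theorem~\ref{thm:main}~(b)}\label{app:reward}

An antitone function on a wqo is bounded above. Fix $\lambda_0>0$ with
$\lambda_0r\leq1/2$. For $0<\lambda\leq\lambda_0$, we define a reachability
game $G^\lambda$. Add a terminal vertex $\top$ with payoff~$1$. For each
$v\in V$, add a stochastic vertex $v^\circ$ that moves to $\top$ with
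probability $\lambda r(v)$ and otherwise to $v$, omitting transitions of
probability zero. Redirect every original transition $u\to v$ to $v^\circ$.

Order both copies of $V$ by $\preceq$, and put $\top$ below all vertices. For
an antitone $c$, the one-step operator of $G^\lambda$ takes in $v^\circ$ the
value
\[
 c(\top)-(1-\lambda r(v))\,(c(\top)-c(v)),
\]
which is antitone in $v$. Hence $G^\lambda$ is $\omega^2$-monotone. Its
strategies correspond to those of $G$, and the probability of reaching $\top$
from $v^\circ$ is
\begin{equation}\label{eq:prod}
 \Exp_v^{\sigma,\pi}\Bigl[1-\prod_{n\geq0}(1-\lambda r(\xi_n))\Bigr]
 \ \leq\ \lambda\,\Exp_v^{\sigma,\pi}[\Acc].
\end{equation}

\begin{lemma}\label{lem:dich}
Every $\omega^2$-monotone total reward game satisfies one of the following.
\begin{itemize}
\item[(i)] There are a non-empty downset $W$ and an MD strategy under which,
  against every $\pi$, almost every run from $W$ stays in $W$ and has
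  $\Acc=\infty$.
\item[(ii)] The value is bounded, and Player~$\Box$ has a uniformly
  $\eps$-optimal MD strategy for every $\eps>0$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $y_\lambda(v)$ be the value of $v^\circ$ in $G^\lambda$. It is antitone by
Proposition~\ref{prop:main}, and
\[
 y_\lambda\ =\ Ly_\lambda+\lambda r\,(1-Ly_\lambda).
\]
If $y_\lambda\leq1-\gamma$ with $\gamma>0$, then $c=y_\lambda/(\lambda\gamma)$
satisfies $r+Lc\leq c$. Therefore
\begin{equation}\label{eq:pre}
 y_\lambda\leq1-\gamma\quad\text{implies}\quad
 \val\leq y_\lambda/(\lambda\gamma).
\end{equation}

Suppose that $W=\{y_{\lambda_0}=1\}$ is non-empty. By
Theorem~\ref{thm:main}~(a), some MD strategy reaches $\top$ almost surely from
$v^\circ$ for all $v\in W$. Such a strategy almost surely keeps the run in $W$.
Since $\lambda_0r\leq1/2$, the product in \eqref{eq:prod} vanishes only if
$\Acc=\infty$. So (i) holds.

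If $W$ is empty, Lemma~\ref{lem:gap} gives $y_{\lambda_0}\leq1-\gamma$ for some
$\gamma>0$. By \eqref{eq:pre}, $\val$ is bounded by a constant $M$. Choose
$\lambda\leq\lambda_0$ with $\lambda M<1$ and $\lambda M^2\leq\eps/2$. By
\eqref{eq:prod} we have $y_\lambda\leq\lambda M$, so \eqref{eq:pre} yields
\[
 y_\lambda/\lambda\ \geq\ (1-\lambda M)\val\ \geq\ \val-\eps/2.
\]
Take a uniformly $(\lambda\eps/2)$-optimal MD strategy in $G^\lambda$. By
\eqref{eq:prod}, it is uniformly $\eps$-optimal in $G$. So (ii) holds. \qed
\end{proof}

It remains to separate the vertices of infinite value. Consider pairs
$(Z,\zeta)$, where $Z$ is a downset and $\zeta$ selects a successor for each
vertex of $Z\cap V_\Box$. Call the pair \emph{divergent} if every MD strategy
extending $\zeta$ yields an infinite expected reward from every vertex of $Z$,
against every $\pi$. The empty pair is divergent, and so is the union of a
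chain of divergent pairs ordered by extension. By Zorn's lemma, there is a
maximal divergent pair $(Z,\zeta)$.

The downset $\{L\one_Z>0\}$ is contained in $Z$. Otherwise we could add it to
$Z$ and let Player~$\Box$ move from his new vertices into $Z$. Thus, outside
$Z$, stochastic vertices and vertices of Player~$\Box$ have no successor in
$Z$, and vertices of Player~$\Diamond$ have a successor outside $Z$.

If $Z=V$, we are done. Otherwise, deleting $Z$ leaves a game $G'$. It is
$\omega^2$-monotone, because its one-step operator can be computed by extending
an antitone function by $1$ on $Z$ and applying~$L$.

Now combine $\zeta$ with an MD strategy $\sigma'$ of $G'$, and consider any
$\pi$ and any initial vertex outside $Z$. If $Z$ is entered with positive
probability, the expected reward is infinite. If not, the play is a play of
$G'$ under $\sigma'$. So alternative (i) of Lemma~\ref{lem:dich} for $G'$ would
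extend $(Z,\zeta)$ to a divergent pair on $Z\cup W$, contradicting maximality.

Hence $G'$ satisfies (ii). Outside $Z$, the value of $G$ is at most that of
$G'$, because Player~$\Diamond$ can avoid $Z$. The finite values of $G$ are
therefore bounded. Combining $\zeta$ with a uniformly $\eps$-optimal MD
strategy of $G'$ gives a uniformly $\eps$-optimal MD strategy of~$G$. \qed

\end{document}
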